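# Exemplar-Based Nonparametric Bayesian Clustering as an Exact Linear Program at Every Positive Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The exemplar-based MAD-Bayes objectives for Dirichlet process (DP) and hierarchical Dirichlet process (HDP) mixtures have a linear relaxation that is known to be exact under four separation conditions. These conditions involve the cluster widths, the cluster sizes and the penalties. We add polynomially many linear constraints to this program. The resulting program is exact whenever some optimal clustering has positive margin, meaning that each point is strictly closer to its medoid than to any point of another cluster. The dissimilarities may be asymmetric and non-metric, and the sizes and nonnegative penalties are arbitrary. The added constraints exclude some clusterings, so the new program finds the optimum but does not certify it. Unless P = NP, the result is sharp in two senses. At margin zero, no polynomial-time algorithm always finds an optimum. If the earlier between-cluster conditions are weakened by any constant factor, no polynomial-time relaxation is always exact.

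## 1 Introduction

Small-variance asymptotics turn inference in DP and HDP mixtures into combinatorial clustering problems [3, 4]. The manuscript [1] (see also [2]) restricts the centers to data points and relaxes these problems to a linear program. Its main theorem gives exactness under two upper bounds on dissimilarities within clusters and two lower bounds on dissimilarities between clusters. For metric clusters of equal size and radius $R$, it asks for a gap of $2R$ between clusters. For unequal clusters, the required gap grows with the ratio of the sizes.

We remove both upper bounds and replace both lower bounds by the requirement that the margin be positive (Theorem 2 and Corollary 1). The objective stays the same, and we add linear constraints computed from the dissimilarities alone. A gap larger than $R$ then suffices for all cluster sizes. Theorem 3 shows that the problem is NP-hard at gap $R$. It also explains why the program has to change: unless P = NP, no polynomial-time relaxation is always exact at gap $(2-\varepsilon)R$.

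**Earlier work.** Nellore and Ward [5] obtained essentially the DP condition of [1] for $k$-medoids. They and Del Pia and Ma [6] also gave dual characterizations of exactness and guarantees for random balls. Those further results concern the non-hierarchical relaxation and are not comparable with ours.

Positive margin is a familiar consequence of perturbation resilience [7, 8, 9]. The closest result is due to Makarychev and Makarychev [8]. They show that clusters with positive margin in a metric space are subtrees of a minimum spanning tree, and they find the clusters by dynamic programming. Their objectives include DP but not the dataset penalty of HDP, and their spanning-tree argument needs symmetry. For asymmetric distances, [9, 10] treat the $k$-center objective under perturbation resilience and the directed triangle inequality.

Integral formulations for packing subtrees of a tree are due to Bárány, Edmonds and Wolsey [11] and to Aghezzaf, Magnanti and Wolsey [12]. For symmetric dissimilarities, our proof amounts to combining these ideas with the spanning-tree lemma of [8]. The theorem of [1] also covers asymmetric dissimilarities, such as the Kullback–Leibler divergence. For these we replace the tree by a directed cactus, built with the cycle contractions of Edmonds' branching algorithm [13], and we prove integrality on the cactus. We know of no earlier polynomial-time method for arbitrary asymmetric dissimilarities under positive margin, even for DP.

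## 2 Formulation

The points $\mathcal N=[N]$ are partitioned into nonempty datasets $\mathcal N_1,\dots,\mathcal N_D$. The cost of representing point $i$ by point $j$ is an arbitrary real number $d_{ij}$. In statements about running time, all inputs are rational. For $\lambda,\theta\ge0$, put

$$F(W)=\sum_{i,j}d_{ij}w_{ij}+\lambda\sum_j\max_i w_{ij}+\theta\sum_j\sum_{d=1}^D\max_{i\in\mathcal N_d}w_{ij}. \tag{1}$$

A *clustering* is a matrix $W\in\{0,1\}^{N\times N}$ whose rows sum to one. The integer program (IP) minimizes $F$ over clusterings. This is the HDP problem, and DP is the case $\theta=0$. The relaxation (LP) of [1] minimizes $F$ over nonnegative matrices whose rows sum to one.

**The cactus.** For a nonempty proper subset $A\subset\mathcal N$, take a pair $i\in A$, $j\notin A$ that minimizes $d_{ij}$, breaking ties in a fixed way, and put $\pi(A)=j$. Start with the singletons as *blocks*, and repeat the following steps until one block remains.

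1. Find distinct blocks $Z_1,\dots,Z_m$, $m\ge2$, with $\pi(Z_a)\in Z_{a+1}$ for all $a$ modulo $m$. They exist because every block points into another block.
2. Record the cyclic sequence $C=(c_1,\dots,c_m)$, where $c_{a+1}=\pi(Z_a)$.
3. Replace $Z_1,\dots,Z_m$ by their union.

Let $\mathcal C$ be the family of recorded cycles. Let $T$ be the bipartite graph on $\mathcal N\cup\mathcal C$ that joins each cycle to its points. Each new cycle joins $m$ disjoint trees. By induction, every block spans a subtree together with the cycles recorded in forming it, and $T$ is a tree. In particular $\sum_C(|C|-1)=N-1$.

If $d$ is symmetric, we instead let $\mathcal C$ consist of the edges of a minimum spanning tree, viewed as cycles of length two. Again $T$ is a tree.

On a given cycle, $i^+$ and $i^-$ denote the successor and predecessor of $i$. For a point $k$, let $g_k(C)$ be the point of $C$ nearest to $k$ in $T$.

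**Order constraints.** We require

$$w_{ik}\le w_{i^+k},\qquad \forall k\in\mathcal N,\ C\in\mathcal C,\ i\in C\setminus\{g_k(C)\}. \tag{2}$$

There are $N(N-1)$ such inequalities.

**Tiling constraints.** For $u,v\in C$, the *arc* $[u,v]$ consists of $u,u^+,\dots,v$, with $[v,v]=\{v\}$. Arcs with different endpoints are regarded as different, even if both cover $C$. A *tiling* is a set of arcs that partitions $C$. Define the linear functions

$$y_C([u,v])=\sum_{k:\,g_k(C)=v}\big(w_{uk}-\mathbf 1[u^-\ne v]\,w_{u^-k}\big). \tag{3}$$

For $s\in C$, let $\mathcal I_s$ be the set of arcs $[u,v]$ such that $u$ does not come after $v$ in the order $s,s^+,\dots,s^-$. For each cycle with $|C|\ge3$, introduce its own variables $z_{s,I}\ge0$ and $\mu_s\ge0$, for $s\in C$ and $I\in\mathcal I_s$. Require

$$\sum_{I\in\mathcal I_s:\,c\in I}z_{s,I}=\mu_s\quad(\forall s,c\in C),\qquad \sum_s\mu_s=1,\qquad \sum_{s:\,I\in\mathcal I_s}z_{s,I}=y_C(I)\quad(\forall I). \tag{4}$$

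This is the standard disjunctive formulation, with one term for each place where the cycle can be cut.

The *ordered program* (OLP) is (LP) together with (2) and (4). With one variable for each maximum in (1), it is a linear program with $O(N^3)$ variables and constraints. For symmetric $d$ there are no tiling constraints, and the count is $O(N^2)$, as for (LP). The added constraints do not depend on $\lambda$, $\theta$ or the datasets.

## 3 Recovery Guarantees

### 3.1 Notation

Given a clustering, put $\mathcal S_k=\{i:w_{ik}=1\}$. Its medoids are $\mathcal M=\{k:\mathcal S_k\neq\emptyset\}$. Write $M(i)$ for the medoid of $i$ and $d(i)$ for the index of its dataset. Let $N_k=|\mathcal S_k|$, $\mathcal S_{k,d}=\mathcal S_k\cap\mathcal N_d$, $N_{k,d}=|\mathcal S_{k,d}|$ and $\mathcal D_k=\{d:N_{k,d}>0\}$. Put $e_{ij}=d_{ij}-d_{i,M(i)}$. A minimum over the empty set is $+\infty$.

### 3.2 Main Theorem

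Theorem 2 of [1] states that an optimal solution of (IP) solves (LP) if the following hold for all distinct $k,l\in\mathcal M$:

$$e_{ij}\le\frac{\lambda}{N_k}+\frac{\theta}{N_{k,d(i)}},\qquad i,j\in\mathcal S_k, \tag{5}$$

$$\frac1{N_{k,d}}\sum_{i\in\mathcal S_{k,d}}e_{ij}\le\frac{\lambda}{N_k},\qquad j\in\mathcal S_k,\ d\in\mathcal D_k, \tag{6}$$

$$e_{ij}\ge\frac{\lambda}{N_k}+\frac{\theta}{N_{k,d(i)}},\qquad i\in\mathcal S_k,\ j\in\mathcal S_l,\ \mathcal D_k\cap\mathcal D_l\ne\emptyset, \tag{7}$$

$$e_{ij}\ge\frac{\lambda}{N_k}+\frac{\theta}{N_{k,d(i)}}-\frac{\theta}{|\mathcal N_{d(i)}|},\qquad i\in\mathcal S_k,\ j\in\mathcal S_l,\ \mathcal D_k\cap\mathcal D_l=\emptyset. \tag{8}$$

We begin with DP.

**Theorem 1.** *Let $\theta=0$ and $\lambda\ge0$, and let $d$ be arbitrary. If an optimal solution of (IP) has positive margin, that is,*

$$d_{ij}-d_{ik}>0,\qquad\forall k\in\mathcal M,\ i\in\mathcal S_k,\ j\notin\mathcal S_k, \tag{9}$$

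*then it is an optimal solution of (OLP).*

**Example of DP.** Let $d$ be a metric, and let the optimal clusters have radii $R_k=\max_{i\in\mathcal S_k}d_{ik}$. Condition (9) holds as soon as each $\mathcal S_l$ is at distance more than $R_l$ from the other clusters. In comparison, (5) with $i=k$ forces $\lambda\ge N_kR_k$. Conditions (7) and (8) then force $\mathcal S_l$ to be at distance at least $\max_k N_kR_k/N_l$ from the other clusters.

The general theorem needs less than (9). Call a clustering *cohesive* if, for every $k\in\mathcal M$, we have $k\in\mathcal S_k$ and

$$\min_{i\in A,\ j\in\mathcal S_k\setminus A}d_{ij}<\min_{i\in A,\ j\notin\mathcal S_k}d_{ij},\qquad\forall\ \emptyset\ne A\subseteq\mathcal S_k\setminus\{k\}. \tag{10}$$

**Theorem 2.** *For HDP with arbitrary $d$ and arbitrary $\lambda,\theta\ge0$, the following hold.*

*(a) (OLP) has an optimal solution that is a clustering, and one can be found in polynomial time. Its objective value is at most that of every cohesive clustering.*

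*(b) If an optimal solution $W^*$ of (IP) is cohesive, then $W^*$ is optimal for (OLP), and every optimal $W$ of (OLP) is a convex combination of optimal solutions of (IP). If $W^*$ is also the unique optimum of (IP), it is the unique optimal $W$ of (OLP).*

**Remark.** Cohesion allows elongated clusters with negative margin. It holds, for instance, if each point can reach its medoid inside its cluster by steps of dissimilarity at most $h$, while all dissimilarities between clusters exceed $h$. When no optimal clustering is cohesive, (OLP) may return a suboptimal clustering. Unlike (LP), it does not provide a lower bound on every instance.

**Corollary 1.** *The conclusions of Theorem 2(b) hold if an optimal solution $W^*$ of (IP) satisfies (9). In particular, they hold if $\lambda>0$ and $W^*$ satisfies (7) and (8), whether or not it satisfies (5) and (6).*

*Proof.* If $k\notin\mathcal S_k$, then $j=k$ violates (9). So $k\in\mathcal S_k$. If $(i,j)$ attains the right side of (10), then $d_{ik}<d_{ij}$ and $k\in\mathcal S_k\setminus A$, which proves (10). For the last claim, the right sides of (7) and (8) are at least $\lambda/N_k>0$. □

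Theorem 1 follows by taking $\theta=0$.

**Example of HDP.** Suppose an optimal clustering has $d_{i,M(i)}\le R$ for all $i$, and $d_{ij}>R$ whenever $M(i)\ne M(j)$. Then (OLP) is exact. The counts $N_{k,d}$ and the pattern in which datasets share clusters are unrestricted. The corresponding example in [1] takes all nonzero counts equal, chooses particular penalties, and requires a gap of $2R$ between clusters that share a dataset.

The same constraints serve for other penalties.

**Corollary 2.** *Let $f$ be a real function on the subsets of $\mathcal N$ with $f(\emptyset)=0$. Theorem 2(b) remains true when $F$ is replaced by*

$$F_f(W)=\sum_{i,j}d_{ij}w_{ij}+\sum_k\int_0^1f(\{i:w_{ik}\ge t\})\,dt .$$

The proof is in Section 3.3.4. The function $F_f$ is convex when $f$ is submodular [14]. If $f(S)=\sum_G\theta_G\mathbf 1[S\cap G\ne\emptyset]$ with $\theta_G\ge0$, the penalty is $\sum_{k,G}\theta_G\max_{i\in G}w_{ik}$, and the program is again linear. This covers hierarchies of any depth and overlapping groups.

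We turn to sharpness. Call a DP instance *geometric* if $d$ is both a metric and a matrix of squared Euclidean distances. Say that it has *gap $\gamma$* if some optimal clustering has clusters of a common size $n$ and, for some $R>0$,

$$d_{i,M(i)}\le R\quad\forall i,\qquad\qquad d_{ij}\ge\gamma R\quad\text{whenever }M(i)\ne M(j).$$

By [1], (LP) is exact on geometric instances with gap $2$ and $\lambda=nR$. By Theorem 1, (OLP) is exact at every gap $\gamma>1$.

**Theorem 3.**

*(a) Unless P = NP, no polynomial-time algorithm finds an optimal clustering on all geometric instances with gap $1$.*

*(b) Fix $\varepsilon\in(0,1)$. Let $L$ be a polynomial-time computable function that is at most the value of (IP) on every geometric instance. Unless P = NP, the inequality is strict on some geometric instance with a unique optimum, gap $2-\varepsilon$ and $\lambda=nR$. When $L$ is the value of (LP), such an instance exists unconditionally, with $33$ points.*

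The instances in (a) satisfy (9) with $\ge$ in place of $>$. Those in (b) satisfy (5) and (6) by the triangle inequality. They also satisfy (7) and (8) with the right sides multiplied by $1-\varepsilon$. Thus, if P ≠ NP, gap $2$ is the threshold for exact polynomial-time relaxations at $\lambda=nR$, and gap $1$ is the threshold for polynomial-time recovery.

### 3.3 Proof of Theorem 2

We show that every cohesive clustering is feasible. We then write each feasible $W$ as the mean of a random feasible clustering whose expected objective is $F(W)$.

#### 3.3.1 Admissible clusters

Call a pair $(k,S)$ *admissible* if $S\ne\emptyset$ and the indicator vector of $S$ satisfies the constraints (2) for column $k$.

**Lemma 1.** *Let $(k,S)$ be admissible.*

*(i) For each cycle $C$, the set $S\cap C$ is empty or is an arc ending at $g_k(C)$.*

*(ii) We have $k\in S$, and $S$ contains every point on the path in $T$ between any two of its points.*

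*Proof.* If $i\in S\cap C$ and $i\ne g_k(C)$, then $i^+\in S$. This proves (i).

For (ii), root $T$ at $k$. If $i\in S\setminus\{k\}$ has parent $C$, then by (i) $S$ contains $g_k(C)$, the parent of $C$. Iterating, $S$ contains all points on the path from $i$ to $k$. The path between two points of $S$ lies in the union of their paths to $k$. □

The arc in (i), with its endpoint $g_k(C)$, is the *trace* of $(k,S)$ on $C$.

**Lemma 2.** *In a cohesive clustering, $(k,\mathcal S_k)$ is admissible for every $k\in\mathcal M$.*

*Proof.* Write $S=\mathcal S_k$. First consider the contraction construction. By (10),

$$\pi(A)\in S\qquad\text{for every nonempty }A\subseteq S\setminus\{k\}. \tag{11}$$

We claim that every block $Z$, at any stage, that meets $S$ and does not contain $k$ lies in $S$. This is clear for singletons. Suppose $Z$ was formed from $Z_1,\dots,Z_m$. None of these contains $k$, and some $Z_a$ meets $S$. By induction $Z_a\subseteq S\setminus\{k\}$. By (11), $Z_{a+1}$ then meets $S$. Going around the cycle proves the claim.

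Now let $C=(c_1,\dots,c_m)$ be recorded from $Z_1,\dots,Z_m$, and let $c_a\in S$ with $c_a\ne g_k(C)$. Then $k\notin Z_a$. Otherwise the subtree of $Z_a$ would connect $c_a$ to $k$ without using the node $C$, and we would have $c_a=g_k(C)$. The claim gives $Z_a\subseteq S\setminus\{k\}$, and (11) gives $c_{a+1}=\pi(Z_a)\in S$. This is (2).

Next consider symmetric $d$ and a minimum spanning tree. Suppose the subgraph of this tree induced by $S$ has a component $A$ that does not contain $k$. A minimum spanning tree contains a cheapest edge leaving $A$. By (10), that edge ends in $S\setminus A$, a contradiction. So $S$ is a subtree containing $k$, which gives (2). □

#### 3.3.2 Level sets and tilings

Let $W\ge0$ have unit row sums and satisfy (2). For nonempty $S$, let $x(k,S)$ be the length of the set of $t\in(0,1]$ for which $\{i:w_{ik}\ge t\}=S$. By (2), $x$ is supported on admissible pairs. For every nonempty $G\subseteq\mathcal N$,

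$$\max_{i\in G}w_{ik}=\sum_{S:\,S\cap G\neq\emptyset}x(k,S).$$

Consequently

$$w_{ik}=\sum_{S\ni i}x(k,S),\qquad\sum_{(k,S):\,i\in S}x(k,S)=1, \tag{12}$$

$$F(W)=\sum_{(k,S)}x(k,S)\Big(\sum_{i\in S}d_{ik}+f(S)\Big), \tag{13}$$

where $f(S)=\lambda+\theta\,|\{d:S\cap\mathcal N_d\ne\emptyset\}|$ for nonempty $S$.

An admissible pair has trace $[u,v]$ on $C$ exactly when $g_k(C)=v$, $u\in S$, and either $u^-=v$ or $u^-\notin S$. If $g_k(C)=v\ne u^-$, then $w_{u^-k}\le w_{uk}$. So (3) says that

$$y_C(I)=\sum_{(k,S)\text{ with trace }I\text{ on }C}x(k,S). \tag{14}$$

**Lemma 3.**

*(i) A clustering whose clusters are all admissible is feasible for (OLP).*

*(ii) If $W$ is feasible for (OLP), every cycle $C$ has a random tiling $\mathcal P$ with $\Pr(I\in\mathcal P)=y_C(I)$ for all arcs $I$.*

*Proof.* (i) The order constraints hold by definition. By (14), $y_C$ is the indicator of the tiling formed by the traces. Let $s$ be the first point of one of its arcs. All its arcs then lie in $\mathcal I_s$. Set $\mu_s=1$ and $z_{s,I}=y_C(I)$, and set the other variables to zero.

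(ii) Suppose $|C|\ge3$. If $\mu_s>0$, then $(z_{s,I}/\mu_s)_I$ lies in the polytope $\{z\ge0:Bz=\mathbf 1\}$, where $B$ is the incidence matrix of points and arcs of $\mathcal I_s$. In the order starting at $s$, each column of $B$ has consecutive ones, so $B$ is totally unimodular. The vertices of the polytope are therefore indicators of tilings. Decompose each $z_{s,\cdot}/\mu_s$ into vertices and average with weights $\mu_s$.

Suppose $C=(u,v)$. By (12) and (14), $y_C\ge0$ and

$$y_C([u,u])=y_C([v,v])=1-y_C([u,v])-y_C([v,u]).$$

Give the tilings $\{[u,u],[v,v]\}$, $\{[u,v]\}$ and $\{[v,u]\}$ the probabilities $y_C([u,u])$, $y_C([u,v])$ and $y_C([v,u])$. □

#### 3.3.3 Joining the tilings

We join the random tilings along $T$ by conditional sampling, as in a junction tree.

**Lemma 4.** *If $W$ is feasible for (OLP), there is a random family $\mathcal F$ of admissible pairs whose sets partition $\mathcal N$, such that $\Pr((k,S)\in\mathcal F)=x(k,S)$ for every admissible pair.*

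*Proof.* Root $T$ at a point $r$, and list the cycles $C_1,C_2,\dots$ by nondecreasing depth. Put $V_0=\{r\}$ and $V_a=V_{a-1}\cup C_a$. We construct random families $\mathcal F_a$ of admissible pairs with two properties.

- (A) Their sets are pairwise disjoint, each meets $V_a$, and together they cover $V_a$.
- (B) $\Pr((k,S)\in\mathcal F_a)=x(k,S)$ whenever $S$ meets $V_a$.

For $\mathcal F_0$, choose one pair with $r\in S$ according to the weights $x(k,S)$. These weights sum to one by (12).

Suppose $\mathcal F_{a-1}$ is given. Let $C=C_a$ have parent $t\in V_{a-1}$. Deleting the node $C$ from $T$ leaves one component for each $c\in C$. Call the point set of this component the *branch* $B_c$. By the ordering of the cycles, $V_{a-1}\subseteq B_t$.

By Lemma 1(ii), an admissible set that meets two different branches $B_c$ and $B_{c'}$ contains $c$ and $c'$. Hence

$$\text{a pair with trace }I\text{ on }C\text{ has }S\subseteq\bigcup_{c\in I}B_c. \tag{15}$$

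Exactly one member of $\mathcal F_{a-1}$ contains $t$. Let $I_0$ be its trace. Every other member meets $B_t$ and omits $t$, so it lies in $B_t$. Thus all the sets chosen so far lie in $\bigcup_{c\in I_0}B_c$.

By (B) and (14), $\Pr(I_0=I)=y_C(I)$ for every arc $I\ni t$. This is also the law of the arc containing $t$ in the random tiling of Lemma 3(ii). Given $\mathcal F_{a-1}$, draw $\mathcal P$ from the law of that tiling conditioned on $I_0\in\mathcal P$. The unconditional law of $\mathcal P$ is then the one in Lemma 3(ii).

For each $I\in\mathcal P\setminus\{I_0\}$, choose one pair with trace $I$, taking $(k,S)$ with probability $x(k,S)/y_C(I)$. Add these pairs to $\mathcal F_{a-1}$ to obtain $\mathcal F_a$.

By (15), the new sets are disjoint from each other and from the old sets. They meet $C$ and cover $C\setminus I_0$. This proves (A).

The new sets avoid $B_t$, so the probabilities of pairs meeting $V_{a-1}$ do not change. A pair that meets $V_a$ but not $V_{a-1}$ has a trace $I\not\ni t$. It is added with probability $y_C(I)\cdot x(k,S)/y_C(I)=x(k,S)$. If $y_C(I)=0$, both this probability and $x(k,S)$ are zero. This proves (B).

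After the last cycle, $V_a=\mathcal N$. □

#### 3.3.4 Conclusion

Let $W$ be feasible, and take $\mathcal F$ from Lemma 4. Each of its sets contains its own medoid, so the medoids are distinct. Thus $\mathcal F$ defines a random clustering $\widehat W$, which is feasible by Lemma 3(i). By (12) and (13),

$$\mathbb E\,\widehat W=W,\qquad\mathbb E\,F(\widehat W)=F(W). \tag{16}$$

Every cohesive clustering is feasible, by Lemmas 2 and 3(i). In particular the clustering into singletons, each its own medoid, is feasible. By (16), the value of (OLP) is the minimum of $F$ over feasible clusterings. If $W$ is optimal, every outcome of $\widehat W$ with positive probability is optimal too.

The optimal matrices $W$ therefore form a polytope whose vertices are clusterings. Maximizing the entries of $W$ lexicographically over this polytope finds a vertex with at most $N^2$ further linear programs. This proves (a).

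Now let $W^*$ be cohesive and optimal for (IP). It is feasible for (OLP), and no clustering has a smaller objective, so the two programs have the same value. By (16), every optimal $W$ of (OLP) is an average of clusterings with that value. This proves (b). □

*Proof of Corollary 2.* Identity (13) holds for $F_f$ by the definition of $x$. The proof of (b) uses no other property of the objective. □

**Remark.** The tiling constraints cannot be omitted. Take three points with $d_{ii}=0$, $d_{i,i+1}=1$ and $d_{i,i-1}=4$ modulo $3$, and let $\lambda=2$, $\theta=0$. The optimal clusterings have positive margin and value $5$. The matrix $w_{ii}=w_{i,i+1}=1/2$ satisfies (2) and has value $9/2$.

### 3.4 Proof of Theorem 3

For DP, the value of (IP) is the minimum over nonempty $\mathcal M\subseteq\mathcal N$ of

$$\Phi(\mathcal M)=\lambda|\mathcal M|+\sum_i\min_{j\in\mathcal M}d_{ij}.$$

#### 3.4.1 Gap one

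We adapt the reductions from perfect domination in [9, 15]. A *perfect code* in a graph is a vertex set whose closed neighborhoods partition the vertices. Deciding whether a 3-regular graph has one is NP-complete [16].

Given a 3-regular graph on $N$ vertices, represent each vertex by the $0/1$ vector of its incident edges. Let $d$ be the Hamming distance, which equals the squared Euclidean distance. It is $4$ for adjacent vertices and $6$ for other distinct vertices. Put $\lambda=5$.

If $u$ vertices are neither in $\mathcal M$ nor adjacent to it, then

$$\Phi(\mathcal M)=4N+|\mathcal M|+2u,\qquad 4|\mathcal M|+u\ge N.$$

So $\Phi(\mathcal M)\ge17N/4$, with equality exactly for perfect codes. A perfect code gives an optimal clustering with $n=4$, $R=4$ and gap $1$.

Suppose an algorithm as in (a) exists. Run it up to its polynomial time bound, and accept if it returns a clustering of value $17N/4$. This decides whether the graph has a perfect code. □

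#### 3.4.2 Gap below two

We may assume that $\varepsilon$ is rational. We reduce from the problem of deciding whether a graph $(V,E)$ has a clique of size $K\ge3$.

**The instance.** Take orthonormal vectors $b_k$, $b_{k,0}$ and $b_{k,v}$, for $k\in[K]$ and $v\in V$. For each $k$, form a group $Q_k$ consisting of

- one *hub* at $(b_k+b_{k,0})/\sqrt2$;
- for each $v$, a set $A_{k,v}$ of $K$ *label points* at $(b_k+b_{k,v})/\sqrt2$;
- for each $v$ and each $l\in[K]\setminus\{k\}$, a *connector* $q_{k,v,l}$ at $(b_k-b_{k,v})/\sqrt2$.

Each group has $n=1+(2K-1)|V|$ points, and $N=Kn$. Let $d^0$ be the squared distance. It is $0$ between coincident points. It is $2$ between different groups, and between $A_{k,v}$ and $q_{k,v,l}$. In all other cases it is $1$. Hence $d^0$ satisfies the triangle inequality.

Put

$$\eta=\frac1N,\qquad\delta=\eta\Big(1-\frac1{K^2}\Big),\qquad\sigma=\min\Big\{\frac\varepsilon2,\frac1{2N}\Big\}.$$

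Define a symmetric matrix $P=(p_{ij})$ as follows. Its entry is $\delta$ for distinct points of the same $A_{k,v}$. It is $-\eta$ between $q_{k,v,l}$ and each point of $A_{l,u}$ with $uv\in E$. All other entries are zero. Set

$$d_{ii}=0,\qquad d_{ij}=d^0_{ij}+\sigma(1+p_{ij})\quad(i\ne j),\qquad R=1+\sigma,\qquad\lambda=nR.$$

For $i\ne j$, the numbers $1+p_{ij}$ lie in $[2/3,4/3]$, so they define a metric. They are also the squared distances of vectors with Gram matrix $(I-P)/2$, which is positive semidefinite by diagonal dominance. Adding $d^0$ preserves both properties, so the instance is geometric.

Let $H$ be the set of hubs. Every point is within $R$ of its own hub, and distances between groups are at least $2\ge(2-\varepsilon)R$. Also

$$\Phi(H)=K(2n-1)(1+\sigma)<K(2n-1)+1. \tag{17}$$

**Competing solutions.** Since $d\ge d^0$ and $\lambda\ge n$,

$$\Phi(\mathcal M)\ge\sum_k\Big(n|\mathcal M\cap Q_k|+\sum_{i\in Q_k}\min_{j\in\mathcal M}d^0_{ij}\Big).$$

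The $k$th term equals $2n-1$ if $\mathcal M\cap Q_k$ is a single hub or a single label point. It equals $2n+1$ for a single connector and $2n$ for the empty set. It is at least $2n$ for two or more points. By (17), any $\mathcal M$ with $\Phi(\mathcal M)\le\Phi(H)$ consists of exactly one hub or label point from each group.

Consider any $\mathcal M$ of this form. Let $X$ be the set of $k$ for which it uses a label point, and let this point lie in $A_{k,v_k}$. Let $m$ be the number of ordered pairs $(k,l)\in X^2$ with $v_kv_l\in E$.

Every point is nearest to the medoid of its own group, except possibly the connectors $q_{k,v_k,l}$ with $k\in X$. Such a connector pays $2+\sigma-\sigma\eta$ if $l\in X$ and $v_kv_l\in E$, and it pays $2+\sigma$ otherwise. The only other nonzero entries of $P$ that contribute come from the $K-1$ non-medoids in each $A_{k,v_k}$. Therefore

$$\Phi(\mathcal M)-\Phi(H)=\sigma\eta\Big[(K-1)\Big(1-\frac1{K^2}\Big)|X|-m\Big]. \tag{18}$$

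If $1\le|X|<K$, then $m\le(K-2)|X|$, and the bracket is positive. If $|X|=K$, the bracket equals $K(K-1)-m-(K-1)/K$. This is negative when $v_1,\dots,v_K$ form a clique and positive otherwise.

So if the graph has a $K$-clique, then $L<\Phi(H)$. If it has none, the clustering into groups around the hubs is the unique optimum, and the instance has gap $2-\varepsilon$ with $\lambda=nR$. A function $L$ that is exact on all such instances would equal $\Phi(H)$ in this case. Comparing $L$ with $\Phi(H)$ would then decide the clique problem in polynomial time.

**Failure of (LP).** Let the graph be a single edge $uv$, and let $K=3$. Then $N=33$, and the hub clustering is the unique optimum of (IP).

In each group, choose one point of $A_{k,u}$ and one of $A_{k,v}$, and assign half of every point of the group to each. This is the average of two clusterings that have disjoint medoid sets, $|X|=K$ and $m=0$. By (18), its value is $\Phi(H)+\sigma\delta K(K-1)$.

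For each connector $q_{k,v,l}$, move the half assigned to $A_{k,v}$ to the chosen point of $A_{l,u}$. Do the same with $u$ and $v$ exchanged. No column maximum changes, and each of the $2K(K-1)$ moves saves $\sigma\eta/2$. Since $\delta<\eta$, the resulting feasible point of (LP) has value less than $\Phi(H)$. □

All comparisons in this last example are strict. Hence, for any division of its points into datasets and all sufficiently small $\theta>0$, (LP) remains inexact, while (OLP) has the hub clustering as its unique optimal $W$.
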